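\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{IV Regressions without Exclusion Restrictions\\
When Covariates Outnumber Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
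We determine the minimax exponent for estimating the coefficient of a scalar
endogenous regressor in a linear model with no excluded instrument, when the
number $d$ of exogenous covariates is proportional to the sample size $n$ and
may exceed it. The direct effects need not be sparse. The covariate
distribution is unknown, subject to sub-Gaussian tails, a variance bound on
quadratic forms, and a second-moment matrix with eigenvalues in a known
interval $[1/\kappa,1]$, $\kappa>1$. Under bounded fourth moments and a
quantitative nonlinear relevance condition, the minimax rate as $d/n\to c$ is
$n^{-\omega/2+o(1)}$. Here $\omega=1$ if $c\le1$, while for $c>1$ the exponent
$\omega\in(0,1)$ is an explicit ratio of elliptic integrals. For a binary
treatment, relevance holds whenever the linear probability model predicts
outside the unit interval by a fixed average margin, with no smoothness or
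index restriction on the first stage. An estimator built from ridge regressions
with complex penalties comes arbitrarily close to the optimal exponent. The
lower bound holds even if the first stage is a known logit.

\medskip
\noindent\textbf{Keywords}: endogeneity, exclusion restriction, many covariates,
invalid instruments, minimax rate, ridge regression
\end{abstract}

\section{Introduction}\label{sec:intro}

Excluded instrumental variables (IVs) are the usual remedy for endogeneity, and
their exclusion is often the most disputed assumption of an empirical study.
Gao and Wang (2023) observe that a linear model can do without them. If the
endogenous regressor depends nonlinearly on the exogenous covariates, then these
covariates serve as instruments although each of them affects the outcome
directly. The idea is especially attractive when covariates are numerous, as in
genetic studies with many candidate instruments, none of which is known to be
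excluded. However, their estimation theory is for a fixed number of covariates,
and none of their three linear estimators is defined once covariates outnumber
observations.

This paper determines how accurately the effect can be learned in that case,
without sparsity and without knowledge of the covariate distribution. A
polynomial rate remains available for every fixed ratio of covariates to
observations, and we find its exact exponent.

To see the difficulty, consider the model
\begin{equation}\label{eq:model}
Y_i=Z_i'\beta_0+\gamma_0X_i+\epsilon_i,\qquad \E[\epsilon_i\mid Z_i]=0,
\end{equation}
where $X_i$ is a scalar endogenous regressor and $Z_i\in\R^d$ contains a
constant. Write $\Sigma:=\E[Z_iZ_i']$. For a function $g$ and a scalar variable
$V_i$, define the partial covariance
\begin{equation}\label{eq:D}
D_g(V):=\E[g(Z_i)V_i]-\E[g(Z_i)Z_i]'\,\Sigma^{-1}\,\E[Z_iV_i].
\end{equation}
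The model implies $D_g(Y)=\gamma_0D_g(X)$, which identifies $\gamma_0$ if
$D_g(X)\neq0$. When $d\ge n$, the covariates typically fit every variable
perfectly in the sample, so the sample version of this equation reads $0=0$.
The population equation is still informative, but using it requires
information about $\Sigma^{-1}$.

Suppose that $d/n\to c$ and that the eigenvalues of $\Sigma$ lie in
$[1/\kappa,1]$, where $\kappa>1$. Put $b:=1-1/\kappa$. Let $\omega(c,\kappa):=1$
for $c\le1$, and for $c>1$ let
\begin{equation}\label{eq:omega}
\omega(c,\kappa):=
\int_b^1\frac{dw}{\sqrt{w(w-b)(c-bw)}}\Bigg/
\int_b^{\sqrt c}\frac{dw}{\sqrt{w(w-b)(c-bw)}}.
\end{equation}
Under the moment, concentration and relevance conditions of Section
\ref{sec:model}, our main result is that the minimax rate for $\gamma_0$ is
\[
n^{-\omega(c,\kappa)/2+o(1)}.
\]
The parametric exponent is therefore lost as soon as $c>1$, but it is lost
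gradually. For $\kappa=2$ the rate is about $n^{-0.39}$ with two covariates per
observation and about $n^{-0.28}$ with ten.

The upper bound comes from extrapolation. A sample ridge regression with a
suitable complex penalty estimates bilinear forms in $(\Sigma-\zeta I)^{-1}$ at
nearly the parametric rate, for nonreal $\zeta$ outside a certain disc. If
$c>1$, the value $\zeta=0$ that we need lies inside this disc, and we reach it by
a weighted sum of such regressions. The lower bound shows that the cost of the
extrapolation is unavoidable. It uses a prior on $\Sigma$ under which the
relevant likelihood is exactly Gaussian given the covariates.

Not knowing the first stage costs nothing in the exponent. Gao and Wang argue
that a binary treatment naturally has a nonlinear first stage, and we give this
argument a form that is uniform in the dimension. If the linear probability
model predicts outside $[0,1]$ by a fixed average margin, then one of boundedly
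many powers of its fitted value is a relevant instrument. A usable proxy for
that power can be built from a vanishing fraction of the sample, with no
consistent estimate of the first stage.

The closest econometric work concerns identification through nonlinearity.
Besides Gao and Wang (2023), see Escanciano, Jacho-Ch\'avez and Lewbel (2016),
Tsyawo (2023), and Pan et al.\ (2024). Guo, Zheng and B\"uhlmann (2022) fit the
first stage by machine learning and project out the direct effects in the
sample, which requires those effects to span fewer dimensions than there are
observations. The same requirement appears in the many-covariate theory of
Anatolyev (2013) and Cattaneo, Jansson and Newey (2018). Other work on invalid
instruments restricts the direct effects, through majority or plurality rules
(Kang et al., 2016; Guo et al., 2018) or through orthogonality to the first
stage (Koles\'ar et al., 2015). Kang et al.\ (2024) give a survey.

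A second line of work estimates functionals of nonsparse regressions. With
$d/n\to c>1$, root-$n$ results such as those of Dicker (2014) and Chen, Liu and
Mukherjee (2024) rely on a known or estimable covariance matrix. For an unknown
matrix, Verzelen and Gassiat (2018) show that the explained variance cannot be
estimated consistently when $d$ is polynomially larger than $n$. Kong and
Valiant (2018) show that any fixed accuracy is attainable with $n=o(d)$ if the
matrix is well conditioned. To our knowledge the optimal exponent for
$d/n\to c>1$ has not been determined, with or without endogeneity.

Several of our tools have known antecedents. Inverting the Marchenko--Pastur
equation at complex arguments is the method of El Karoui (2008) and Mestre
(2008). Our resolvent estimate is an elementary version of an anisotropic law
(Knowles and Yin, 2017), under a quadratic-form condition like that of Bai and
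Zhou (2008). The role of harmonic measure in analytic continuation is classical
(see Trefethen, 2020), and Polyanskiy, Suresh and Wu (2017) use related
arguments to find a minimax exponent. Powers of fitted values come from the
specification test of Ramsey (1969). Products of independent coefficient
estimates are used to estimate such powers by Lee et al.\ (2023).

Section \ref{sec:model} states the assumptions and the main theorem, and Section
\ref{sec:disc} compares it with neighboring settings. Section \ref{sec:est}
constructs the estimator. Section \ref{sec:ext} treats the direct effects, and
Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Endogenous Linear Regression with Many Included Instruments}
\label{sec:model}

\subsection{Model and Minimax Rate}

We observe $n$ independent draws of $(Y_i,X_i,Z_i)$. The constants $\kappa>1$ and
$B\ge2$ below are known and do not change with $n$. We write $\|\cdot\|$ for the
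Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{assumption}[Exogeneity]\label{as:exo}
Model \eqref{eq:model} holds, and the first component of $Z_i$ is a nonzero
constant.
\end{assumption}

\begin{assumption}[Covariates]\label{as:Z}
(a) The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$.
(b) $\E\exp\{(u'Z_i)^2/B^2\}\le2$ for every unit vector $u$.
(c) $\Var(Z_i'AZ_i)\le B\|A\|_F^2$ for every real $d\times d$ matrix $A$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
$\|X_i\|_4\le B$ and $\|Y_i-\gamma_0X_i\|_4\le B$.
\end{assumption}

The upper limit in Assumption \ref{as:Z}(a) fixes the scale. Given (a), parts (b)
and (c) hold for bounded linear transformations of independent sub-Gaussian
variables and for Lipschitz transformations of standard normal vectors. The
assumptions bound $\|\beta_0\|$, but they leave its direction free.

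Let $\pi_0(z):=\E[X_i\mid Z_i=z]$ be the first stage. Let
$\lambda_0:=\Sigma^{-1}\E[Z_iX_i]$, and let $L_i:=Z_i'\lambda_0$ be the linear
projection of $X_i$ on $Z_i$. Then $D_g(X)=\E[g(Z_i)(X_i-L_i)]$. Each of the next
three conditions ensures that $\pi_0$ is nonlinear, and hence that $\gamma_0$ is
identified.

\begin{condition}[Given Instrument]\label{co:g}
The researcher has a function $g$ with $\|g(Z_i)\|_4\le B$ and
$|D_g(X)|\ge1/B$.
\end{condition}

\begin{condition}[Nonlinearity in the Fitted Value]\label{co:reset}
$|\E[L_i^k(X_i-L_i)]|\ge1/B$ for some unknown integer $k\in[2,B]$.
\end{condition}

\begin{condition}[Out-of-Range Predictions]\label{co:out}
$X_i\in\{0,1\}$ and $\E[\dist(L_i,[0,1])]\ge1/B$.
\end{condition}

Let $\cP_1(g)$, $\cP_2$ and $\cP_3$ be the sets of distributions that satisfy
Assumptions \ref{as:exo}--\ref{as:mom} and the corresponding condition. With
$\Lambda(t):=1/(1+e^{-t})$ and $g_0(z):=\Lambda(z_2)$, let $\cP_0$ consist of the
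distributions in $\cP_1(g_0)\cap\cP_2\cap\cP_3$ for which $\pi_0=g_0$. In $\cP_0$
the first stage is thus a known logit in one covariate. The minimax risk over a
class $\cP$ is
\[
\cR_n(\cP):=\inf_{\hat\gamma}\sup_{P\in\cP}\E_P\min\{1,|\hat\gamma-\gamma_0|\},
\]
where the infimum runs over all estimators.

\begin{thm}[Minimax Exponent]\label{thm:main}
For each $\kappa>1$ there is a finite $B_0(\kappa)$ such that the following hold
whenever $B\ge B_0(\kappa)$ and $d/n\to c\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $\cP$ is $\cP_2$, $\cP_3$, or $\cP_1(g)$ for any $g$, then
$\cR_n(\cP)\le n^{-\omega(c,\kappa)/2+o(1)}$.
\item[(b)] $\cR_n(\cP_0)\ge n^{-\omega(c,\kappa)/2+o(1)}$.
\end{itemize}
In particular, for each of the classes $\cP_0$, $\cP_1(g_0)$, $\cP_2$ and $\cP_3$,
\[
\lim_{n\to\infty}\frac{\log\cR_n(\cP)}{\log n}=-\frac{\omega(c,\kappa)}{2}.
\]
\end{thm}

The function $\omega$ is continuous, including at $c=1$, and it lies strictly
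between zero and one for $c>1$. It tends to one as $\kappa\downarrow1$, which is
the case of a known $\Sigma$. It tends to zero as $c\to\infty$, and also as
$\kappa\to\infty$ with $c>1$ fixed.

\subsection{A Geometric Perspective}

For $c>1$, take the disc $\{\zeta\in\CC:|\zeta-1|<\sqrt c\}$ and remove the segment
$[1/\kappa,1]$ of possible eigenvalues. Then $\omega(c,\kappa)$ is the harmonic
measure of the circle seen from the origin. In other words, it is the
probability that a planar Brownian motion started at zero reaches the circle
before the segment.

This explains the rate informally. For unit vectors $u$ and $v$, the function
$\zeta\mapsto u'(\Sigma-\zeta I)^{-1}v$ is analytic off the segment. The data
determine it on the circle to within about $n^{-1/2}$, while near the segment we
only know that it is of order one. The logarithm of the uncertainty at the
origin is then an average of $\log n^{-1/2}$ and $0$, with weights $\omega$ and
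$1-\omega$.

\subsection{Discussion of the Relevance Conditions}

Condition \ref{co:g} is a quantitative form of the rank condition for an
instrumental function in Gao and Wang (2023). Condition \ref{co:reset} says that
the specification test of Ramsey (1969), applied to the linear first stage,
detects nonlinearity in the population. Condition \ref{co:out} involves only the
distribution of the linear fit, and yet it implies Condition \ref{co:reset}.

\begin{lem}[Sufficient Condition with Binary $X_i$]\label{lem:out}
Under Assumptions \ref{as:exo} and \ref{as:Z}, Condition \ref{co:out} implies
Condition \ref{co:reset} with $B$ replaced by a constant that depends only on
$\kappa$ and $B$.
\end{lem}

Some prediction outside $[0,1]$ is needed for any guarantee based on the linear
fit alone. If $L_i\in[0,1]$ almost surely, then $\pi_0(Z_i)=L_i$ is a valid
propensity score with the same fit, and under it $\gamma_0$ is not identified.

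\section{Discussion}\label{sec:disc}

\subsection{Comparison: Known or Normal Covariate Distributions}

If $\Sigma$ is known, it can be used directly in the estimator of Section
\ref{sec:est}. The proof of Theorem \ref{thm:gamma} then gives the rate
$n^{-1/2}$, up to logarithms, for every $c$. The whole loss in Theorem
\ref{thm:main} is therefore due to the unknown covariate distribution.

Normality can conceal this loss. Suppose that $Z_i$ is normal and
$\pi_0(z)=\Lambda(z_2)$. The other covariates have a linear conditional mean
given $Z_{i2}$, so they can be omitted, and the fixed-dimensional theory applies
for any $d$. In our least favorable distributions, a single covariate is a smooth
increasing function of a normal variable and the others are jointly normal with
that variable. This one departure is enough to produce the exponent
\eqref{eq:omega}.

\subsection{Comparison: Polynomial Approximation}

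Kong and Valiant (2018) approximate $1/t$ by a polynomial on the spectrum of
$\Sigma$ and estimate each power of $\Sigma$ without bias. We share their
strategy of trading approximation error against variance. Their error bounds
contain a factor that grows faster than exponentially in the degree, so they do
not give a polynomial rate when $d/n\to c$. We approximate $1/t$ by sums of
resolvents, whose estimation errors can be controlled up to the boundary of the
disc described above.

\section{Estimation and Inference}\label{sec:est}

Set aside a fixed number of disjoint subsamples of size
$n_0:=\lfloor n/\log n\rfloor$, as specified below. The remaining $N$ observations
form the main sample, so that $d/N\to c$.

\subsection{The Extrapolated Inverse $\hat\Omega$}

Let $\mathbf Z$ be the $N\times d$ covariate matrix of the main sample, and let
$\hat\Sigma:=\mathbf Z'\mathbf Z/N$. For $\im z>0$, define
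\[
Q(z):=(\hat\Sigma-zI)^{-1},\qquad
\hat m(z):=N^{-1}\tr\,(\mathbf Z\mathbf Z'/N-zI)^{-1}.
\]
Fix a radius $R>\max\{1,\sqrt c\}$. Put $M:=\lceil(\log n)^2\rceil$ and
\[
\zeta_j:=1+R\exp\{\mathrm i\pi(2j-1)/(2M)\},\qquad j=1,\dots,M.
\]
Let $\hat z_j$ be a measurable minimizer of $|\hat m(z)+1/\zeta_j|$ over
\[
\cD:=\{z:\ |z|\le(1+R)^2,\ \im z\ge(\log n)^{-3}\}.
\]
Let the nonrandom weights $q_1,\dots,q_M\in\CC$ minimize the convex criterion
\begin{equation}\label{eq:weights}
\max_{1/\kappa\le t\le1}\Big|\frac1t-\re\sum_{j=1}^M\frac{q_j}{t-\zeta_j}\Big|
+\frac1{\sqrt n}\sum_{j=1}^M|q_j|.
\end{equation}
Our substitute for $\Sigma^{-1}$ is
\[
\hat\Omega:=\re\sum_{j=1}^M q_j\,\frac{\hat z_j}{\zeta_j}\,Q(\hat z_j).
\]

\begin{thm}[Bilinear Forms in $\Sigma^{-1}$]\label{thm:inv}
Let $d/n\to c\in(0,\infty)$. Uniformly over distributions satisfying Assumption
\ref{as:Z} and over nonrandom unit vectors $u,v\in\R^d$,
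\[
\E\big|u'(\hat\Omega-\Sigma^{-1})v\big|\le n^{-\omega(R^2,\kappa)/2+o(1)}.
\]
\end{thm}

\subsection{The IV Estimator $\hat\gamma$}

Under Condition \ref{co:g}, the only candidate instrument is the given $g$. Under
Condition \ref{co:reset} we construct candidates as follows. By Lemma
\ref{lem:out}, this also covers Condition \ref{co:out} after $B$ is enlarged.
Start from $\lambda^{(0)}=0$ and take $J$ gradient steps,
\begin{equation}\label{eq:grad}
\lambda^{(j)}=\lambda^{(j-1)}+\frac1{n_0}\sum_{i\in I_j}
Z_i\big(X_i-Z_i'\lambda^{(j-1)}\big),
\end{equation}
each on a fresh subsample $I_j$. Here $J$ is a sufficiently large constant that
depends only on $\kappa$ and $B$. Repeat this $K:=\lfloor B\rfloor$ times on
disjoint data, to obtain independent copies $\hat\lambda_1,\dots,\hat\lambda_K$ of
$\lambda^{(J)}$. The candidates are
\[
g_k(z):=\prod_{l=1}^k z'\hat\lambda_l,\qquad k=2,\dots,K.
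\]

Let $\E_1$ and $\E_2$ denote averages over two further subsamples, and set
\[
\hat D_g(V):=\E_1[g(Z_i)V_i]-\E_1[g(Z_i)Z_i]'\,\hat\Omega\,\E_2[Z_iV_i].
\]
Choose the candidate $\hat g$ that maximizes $|\hat D_g(X)|$, and define
$\hat\gamma:=\hat D_{\hat g}(Y)/\hat D_{\hat g}(X)$, with $\hat\gamma:=0$ if the
denominator vanishes.

\begin{thm}[Rate of $\hat\gamma$]\label{thm:gamma}
Let $d/n\to c\in(0,\infty)$. Uniformly over each of $\cP_1(g)$, $\cP_2$ and
$\cP_3$, the corresponding estimator satisfies
\[
\E\min\{1,|\hat\gamma-\gamma_0|\}\le n^{-\omega(R^2,\kappa)/2+o(1)}.
\]
\end{thm}

Taking $R$ close to $\max\{1,\sqrt c\}$ brings the exponent arbitrarily close to
the optimal one. By Markov's inequality, for every $\varepsilon>0$ the interval
$\hat\gamma\pm n^{-\omega(R^2,\kappa)/2+\varepsilon}$ covers $\gamma_0$ with
probability tending to one, uniformly over the class.

\section{Extension: Direct Effects and Exogenous Regressions}\label{sec:ext}

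Gao and Wang (2023) also use the model to examine exclusion restrictions, by
estimating the direct effect of a proposed instrument. The same exponent governs
this task.

\begin{cor}[Direct Effects]\label{cor:beta}
In the setting of Theorem \ref{thm:gamma}, for a nonrandom unit vector $u$, the
estimator $u'\hat\Omega\,\E_2[Z_i(Y_i-\hat\gamma X_i)]$ of $u'\beta_0$ satisfies
the same risk bound as $\hat\gamma$. Theorem \ref{thm:main} remains true when the
target $\gamma_0$ is replaced by the coefficient $\beta_{0,2}$ of $Z_{i2}$.
\end{cor}

The arguments also apply when there is no endogenous regressor.

\begin{cor}[Normal Linear Regression]\label{cor:ols}
Consider the jointly normal distributions of $(Y_i,Z_i)$ that satisfy Assumptions
\ref{as:exo}--\ref{as:mom} with $X_i\equiv0$. If $B\ge B_0(\kappa)$ and
$d/n\to c\in(0,\infty)$, the minimax risk for $\beta_{0,2}$ over this class is
$n^{-\omega(c,\kappa)/2+o(1)}$.
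\end{cor}

\section{Conclusion}\label{sec:conc}

Identification through a nonlinear first stage remains useful when the included
instruments outnumber the observations and all of them have direct effects. For
well-conditioned and concentrated covariates of unknown distribution, the best
attainable exponent is given by \eqref{eq:omega}. Under our relevance conditions
it is the same whether the first stage is a known logit or is unknown. These
results concern exponents only. We have not determined the factors hidden in
$n^{o(1)}$, derived a limiting distribution, or studied finite-sample
performance, and our estimator uses the bounds $\kappa$ and $B$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anatolyev, S. (2013): ``Instrumental variables estimation and inference in the
presence of many exogenous regressors,'' \emph{Econometrics Journal}, 16, 27--72.

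Bai, Z. and J. W. Silverstein (2010): \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed., Springer.

Bai, Z. and W. Zhou (2008): ``Large sample covariance matrices without
independence structures in columns,'' \emph{Statistica Sinica}, 18, 425--442.

Cattaneo, M. D., M. Jansson, and W. K. Newey (2018): ``Inference in linear
regression models with many covariates and heteroscedasticity,'' \emph{Journal of
the American Statistical Association}, 113, 1350--1361.

Chen, X., L. Liu, and R. Mukherjee (2024): ``Method-of-moments inference for GLMs
and doubly robust functionals under proportional asymptotics,'' arXiv:2408.06103.

Dicker, L. H. (2014): ``Variance estimation in high-dimensional linear models,''
\emph{Biometrika}, 101, 269--284.

El Karoui, N. (2008): ``Spectrum estimation for large dimensional covariance
matrices using random matrix theory,'' \emph{Annals of Statistics}, 36,
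2757--2790.

Escanciano, J. C., D. Jacho-Ch\'avez, and A. Lewbel (2016): ``Identification and
estimation of semiparametric two-step models,'' \emph{Quantitative Economics}, 7,
561--589.

Gao, W. Y. and R. Wang (2023): ``IV regressions without exclusion restrictions,''
arXiv:2304.00626.

Guo, Z., H. Kang, T. T. Cai, and D. S. Small (2018): ``Confidence intervals for
causal effects with invalid instruments by using two-stage hard thresholding with
voting,'' \emph{Journal of the Royal Statistical Society B}, 80, 793--815.

Guo, Z., M. Zheng, and P. B\"uhlmann (2022): ``Robustness against weak or invalid
instruments: Exploring nonlinear treatment models with machine learning,''
arXiv:2203.12808.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011): ``Finding structure with
randomness,'' \emph{SIAM Review}, 53, 217--288.

Kang, H., Z. Guo, Z. Liu, and D. Small (2024): ``Identification and inference with
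invalid instruments,'' arXiv:2407.19558.

Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016): ``Instrumental variables
estimation with some invalid instruments and its application to Mendelian
randomization,'' \emph{Journal of the American Statistical Association}, 111,
132--144.

Knowles, A. and J. Yin (2017): ``Anisotropic local laws for random matrices,''
\emph{Probability Theory and Related Fields}, 169, 257--352.

Koles\'ar, M., R. Chetty, J. Friedman, E. Glaeser, and G. W. Imbens (2015):
``Identification and inference with many invalid instruments,'' \emph{Journal of
Business \& Economic Statistics}, 33, 474--484.

Kong, W. and G. Valiant (2018): ``Estimating learnability in the sublinear data
regime,'' \emph{Advances in Neural Information Processing Systems}, 31.

Lee, J. N., W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill (2023):
``Estimating optimal policy value in general linear contextual bandits,''
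arXiv:2302.09451.

Mestre, X. (2008): ``Improved estimation of eigenvalues and eigenvectors of
covariance matrices using their sample estimates,'' \emph{IEEE Transactions on
Information Theory}, 54, 5113--5129.

Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024): ``Marginal treatment effects in
the absence of instrumental variables,'' arXiv:2401.17595.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017): ``Sample complexity of population
recovery,'' \emph{Proceedings of the Conference on Learning Theory}.

Ramsey, J. B. (1969): ``Tests for specification errors in classical linear
least-squares regression analysis,'' \emph{Journal of the Royal Statistical
Society B}, 31, 350--371.

Trefethen, L. N. (2020): ``Quantifying the ill-conditioning of analytic
continuation,'' \emph{BIT Numerical Mathematics}, 60, 901--915.

Tsyawo, E. S. (2023): ``Feasible IV regression without excluded instruments,''
\emph{Econometrics Journal}, 26, 235--256.

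Verzelen, N. and E. Gassiat (2018): ``Adaptive estimation of high-dimensional
signal-to-noise ratios,'' \emph{Bernoulli}, 24, 3683--3710.
\par\endgroup

\appendix
\section{Proofs}

We omit the observation index when no confusion can arise. Constants $C$ may
depend on $c,\kappa,B,R$ and on auxiliary fixed parameters, but not on $n$ or on
the distribution. The notation $\tO(x)$ means a quantity bounded in modulus by
$C(\log n)^Cx$ for large $n$. A prime denotes transposition without conjugation.

\subsection{Proof of Lemma \ref{lem:out}}

\begin{proof}
Since $\E L^2\le\E X^2\le1$, we have $\|\lambda_0\|^2\le\kappa$, and therefore
$\E\exp\{L^2/(\kappa B^2)\}\le2$. Suppose that the lemma fails. Then for each
integer $j\ge2$ there is a distribution, in some dimension, that satisfies the
hypotheses and has $|\E[L^k(X-L)]|<1/j$ for $2\le k\le j$. For $k=0,1$ these
moments are zero by the normal equations.

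Along a subsequence, $(L,X)$ converges in distribution. The exponential bound is
inherited by the limit and makes every polynomial in $(L,X)$ uniformly
integrable. The limit therefore satisfies $\E[\dist(L,[0,1])]\ge1/B$ and
$\E[L^k(X-L)]=0$ for all $k\ge0$. The function
$t\mapsto\E[e^{\mathrm itL}(X-L)]$ is entire and all its derivatives vanish at
zero, so it vanishes identically. Uniqueness of Fourier transforms gives
$L=\E[X\mid L]\in[0,1]$ almost surely, a contradiction.
\end{proof}

\subsection{Two Analytic Functions}

For $-a<0<s_-<s_+$, let $\psi(s):=\{(s+a)(s_--s)(s_+-s)\}^{-1/2}$ and
\[
\omega^*(a,s_-,s_+):=\int_{-a}^0\psi(s)\,ds\Big/\int_{-a}^{s_-}\psi(s)\,ds .
\]
This ratio is continuous in its three arguments. The function $G$ of the next
lemma gives the upper bound, and the function $F$ gives the lower bound.

\begin{lem}\label{lem:FG}
Write $\omega=\omega^*(a,s_-,s_+)$. There is a constant $C$ such that, for every
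$n\ge2$, there are functions $G$ and $F$ that commute with complex conjugation
and have the following properties.
\begin{itemize}
\item[(a)] $G$ is holomorphic on $\CC\setminus[s_-,s_+]$, with $G(0)=1$ and
$|G|\le Cn^{(1-\omega)/2}$. On $(-\infty,-a]$ it satisfies $|G|\le Cn^{-\omega/2}$.
\item[(b)] $F$ is holomorphic on $\CC\setminus(-\infty,-a]$ and continuous up to
each side of the cut, with $F(0)\ge n^{-\omega/2}/C$ and $|F|\le1$. On
$[s_-,s_+]$ it satisfies $|F|\le2n^{-1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
By the Schwarz--Christoffel formula, a positive multiple $\Phi$ of
$s\mapsto\int_{-a}^s\psi$ maps the upper half-plane conformally onto a rectangle
$\{0<\re\Phi<A,\ 0<\im\Phi<\pi\}$ and extends continuously to the boundary. The
intervals $[-a,s_-]$, $[s_-,s_+]$, $[s_+,\infty)$ and $(-\infty,-a]$ go to the
bottom, right, top and left sides, and $\Phi(0)=\omega A$. Let
$\ell:=\lceil(\log n)/(2A)\rceil$, so that $\sqrt n\le e^{\ell A}\le e^A\sqrt n$.
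Define
\[
G:=\frac{\cosh(\ell\Phi)}{\cosh(\ell\omega A)},\qquad
F:=\frac{\cosh(\ell(A-\Phi))}{\cosh(\ell A)}.
\]
Because $\ell$ is an integer, $G$ is real on the intervals sent to the bottom,
top and left sides. Likewise, $F$ is real on those sent to the bottom, top and
right sides. Schwarz reflection extends the two functions to the stated domains.
All the bounds follow from $|\cosh(x+\mathrm iy)|\le\cosh x$ and
$e^x/2\le\cosh x\le e^x$ for $x\ge0$.
\end{proof}

To connect $\omega^*$ with \eqref{eq:omega}, let $c>1$ and
\begin{equation}\label{eq:jouk}
s(w):=1+c-w-c/w,\qquad a(c,\kappa):=(1-b)(c-b)/b .
\end{equation}
Take $a=a(c,\kappa)$ and $s_\pm=(\sqrt c\pm1)^2$. The map $s(\cdot)$ sends
$\{0<|w|<\sqrt c\}$ conformally onto $\CC\setminus[s_-,s_+]$. It sends $(0,b]$ onto
$(-\infty,-a]$, and it satisfies $s(1)=0$ and $s(\sqrt c)=s_-$. Moreover,
\[
s+a=\frac{(w-b)(c-bw)}{bw},\quad (s_--s)(s_+-s)=\Big(\frac cw-w\Big)^2,\quad
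ds=\Big(\frac cw-w\Big)\frac{dw}w .
\]
Hence $\psi(s)\,ds=\sqrt b\,\{w(w-b)(c-bw)\}^{-1/2}dw$, and
\begin{equation}\label{eq:same}
\omega^*\big(a(c,\kappa),(\sqrt c-1)^2,(\sqrt c+1)^2\big)=\omega(c,\kappa).
\end{equation}

\subsection{Proof of Theorem \ref{thm:inv}}

\begin{proof}
Put $\eta:=(\log n)^{-3}$. In Steps 1 and 2, $z$ ranges over
$\cD^+:=\{|z|\le(1+R)^2+1,\ \im z\ge\eta/2\}$. All bounds are uniform in $z$, $u$
and $v$.

\medskip\noindent\emph{Step 1: concentration.}
Let $Q_i:=(\hat\Sigma-Z_iZ_i'/N-zI)^{-1}$ and $\rho_i:=(1+Z_i'Q_iZ_i/N)^{-1}$. The
Sherman--Morrison and Schur complement formulas give
\[
QZ_i=\rho_iQ_iZ_i,\quad Q-Q_i=-\frac{\rho_i}NQ_iZ_iZ_i'Q_i,\quad
\rho_i=-z\big[(\mathbf Z\mathbf Z'/N-zI)^{-1}\big]_{ii}.
\]
Thus $\|Q_i\|$ and $|\rho_i|$ are $\tO(1)$ surely, and $\E\rho_i=-z\bar m$ with
$\bar m:=\E\hat m(z)$. Since $Z_i$ is independent of $Q_i$, Assumption
\ref{as:Z}(b) gives $\|u'(Q-Q_i)v\|_2=\tO(n^{-1})$. By the Efron--Stein
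inequality,
\begin{equation}\label{eq:conc}
\|u'(Q-\E Q)v\|_2=\tO(n^{-1/2}),
\end{equation}
and the same bound holds for $Q_1$. A trace is a sum of $d\le CN$ bilinear forms.
Therefore $N^{-1}\tr(\Sigma Q_1)$ and
\begin{equation}\label{eq:mtr}
\hat m(z)=N^{-1}\tr Q+(d-N)/(Nz)
\end{equation}
have standard deviations $\tO(n^{-1/2})$. By Assumption \ref{as:Z}(c), applied to
real and imaginary parts, the variance of $Z_1'Q_1Z_1/N$ given $Q_1$ is at most
$B\|Q_1\|_F^2/N^2=\tO(n^{-1})$. So $1/\rho_1$ has standard deviation
$\tO(n^{-1/2})$. For an independent copy $\rho_1^*$ we have
$\rho_1-\rho_1^*=\rho_1\rho_1^*(1/\rho_1^*-1/\rho_1)$, whence
$\|\rho_1-\E\rho_1\|_2=\tO(n^{-1/2})$.

\medskip\noindent\emph{Step 2: the population counterpart of $Q$.}
By Step 1 and the Cauchy--Schwarz inequality, in operator norm,
\[
I+z\E Q=\E[Q\hat\Sigma]=\E[\rho_1Q_1Z_1Z_1']
=-z\bar m\,(\E Q)\Sigma+\tO(n^{-1/2}).
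\]
Each of $\hat m$ and $\bar m$ has the form $m=\int(s-z)^{-1}d\nu(s)$ for a
probability measure $\nu$ on $[0,\infty)$. For such an $m$ we have $\im(zm)\ge0$,
and so $\|(I+m\Sigma)^{-1}\|\le|z|/\im z$. It follows that
\begin{equation}\label{eq:de}
-z\E Q=(I+\bar m\Sigma)^{-1}+\tO(n^{-1/2}).
\end{equation}
Let $\Delta(z):=u'\{zQ(z)+(I+\hat m(z)\Sigma)^{-1}\}v$. By \eqref{eq:conc},
\eqref{eq:de} and the concentration of $\hat m$, we have
$\E|\Delta(z)|=\tO(n^{-1/2})$. The function $\Delta$ is holomorphic in the upper
half-plane, so the mean value property on discs of radius $\eta/2$ yields
\begin{equation}\label{eq:sup}
\E\sup_{z\in\cD}|\Delta(z)|\le\frac4{\pi\eta^2}\int_{\cD^+}\E|\Delta|
=\tO(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the choice of penalties.}
Let $t_1,\dots,t_d$ be the eigenvalues of $\Sigma$, and define
\[
\Psi(\zeta):=\zeta+\frac1N\sum_{l}\frac{t_l\zeta}{\zeta-t_l},\qquad
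\Xi(\zeta):=\frac1N\sum_l\frac{t_l^2}{|\zeta-t_l|^2}.
\]
Direct calculation gives $\im\Psi(\zeta)=\{1-\Xi(\zeta)\}\im\zeta$ and
\begin{equation}\label{eq:stab}
\Psi(\zeta)-\Psi(\tilde\zeta)=(\zeta-\tilde\zeta)
\Big\{1-\frac1N\sum_l\frac{t_l^2}{(\zeta-t_l)(\tilde\zeta-t_l)}\Big\}.
\end{equation}
For $0<t\le1$ we have $|\zeta_j-t|\ge R-(1-t)\ge Rt$. Hence
$\Xi(\zeta_j)\le d/(NR^2)$, which is eventually bounded away from one. Also
$\im\zeta_j\ge1/M$. Thus $z_j:=\Psi(\zeta_j)$ satisfies $\im z_j\ge1/(CM)$ and
$|z_j|\le(1+R)\{1+d/(NR)\}$, so $z_j\in\cD$ for large $n$.

Evaluate Step 2 at $z=z_j$. The measure that represents $\bar m$ has mean
$\tr\Sigma/N\le d/N$, so Jensen's inequality gives
$\im\bar m\ge\eta/(d/N+|z_j|)^2$. Take the trace in \eqref{eq:de}, use
\eqref{eq:mtr}, and divide by $N\bar m$. With $\tilde\zeta:=-1/\bar m$, the result
is
\[
z_j=-\frac1{\bar m}+\frac1N\sum_l\frac{t_l}{1+\bar mt_l}+\tO(n^{-1/2})
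=\Psi(\tilde\zeta)+\tO(n^{-1/2}).
\]
In particular $\im\Psi(\tilde\zeta)>0$ for large $n$. As $\im\tilde\zeta>0$, this
forces $\Xi(\tilde\zeta)<1$. By Cauchy--Schwarz, the factor in braces in
\eqref{eq:stab}, at $\zeta=\zeta_j$, has modulus at least
$1-\Xi(\zeta_j)^{1/2}\ge1/C$. So $\tilde\zeta-\zeta_j=\tO(n^{-1/2})$. Since
$|\zeta_j|\ge R-1$, we obtain $\bar m+1/\zeta_j=\tO(n^{-1/2})$. The definition of
$\hat z_j$ now gives
\[
\E|\hat m(\hat z_j)+1/\zeta_j|\le\E|\hat m(z_j)+1/\zeta_j|=\tO(n^{-1/2}).
\]
The matrices $(I+\hat m(\hat z_j)\Sigma)^{-1}$ and $(I-\Sigma/\zeta_j)^{-1}$ have
norms $\tO(1)$, so their difference has expected norm $\tO(n^{-1/2})$. Combining
this with \eqref{eq:sup} and dividing by $\zeta_j$, we conclude that
\begin{equation}\label{eq:res}
\E\big|u'\{(\hat z_j/\zeta_j)Q(\hat z_j)-(\Sigma-\zeta_jI)^{-1}\}v\big|
=\tO(n^{-1/2})
\end{equation}
uniformly in $j$. By \eqref{eq:res} and the spectral theorem,
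$\E|u'(\hat\Omega-\Sigma^{-1})v|$ is at most $\tO(1)$ times the minimum of
\eqref{eq:weights}.

\medskip\noindent\emph{Step 4: the minimum of \eqref{eq:weights}.}
Fix $R<R_1<R_2$ and put $\omega:=\omega(R_2^2,\kappa)$. Use \eqref{eq:jouk},
\eqref{eq:same} and Lemma \ref{lem:FG}(a) with $R_2^2$ in place of $c$. The bounded
function $G(s(w))$ extends holomorphically to $\{|w|<R_2\}$ and equals one at
$w=1$. Hence
\[
f(w):=\frac{1-G(s(w))}{1-w}
\]
is holomorphic on this disc. By the maximum principle,
$|f|\le Cn^{(1-\omega)/2}$ for $|w|\le R_1$. For $t\in[1/\kappa,1]$ we have
$|f(1-t)-1/t|\le Cn^{-\omega/2}$.

The points $w_j:=1-\zeta_j$ and their conjugates are the $2M$ roots of
$1+(x/R)^{2M}$. For $w\in[0,1]$, integrate
$f(x)/[(x-w)\{1+(x/R)^{2M}\}]$ over the circle $|x|=R_1$. The residue theorem
gives
\[
\frac{f(w)}{1+(w/R)^{2M}}-\re\sum_{j=1}^M\frac{w_jf(w_j)/M}{w_j-w}
=O\big(\sqrt n\,(R/R_1)^{2M}\big).
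\]
Take $w=1-t$, so that $w_j-w=t-\zeta_j$, and take $q_j=w_jf(w_j)/M$. Then
$\sum_j|q_j|\le Cn^{(1-\omega)/2}$. Both $R^{-2M}$ and $(R/R_1)^{2M}$ vanish faster
than any power of $n$, so these weights make \eqref{eq:weights} at most
$Cn^{-\omega/2}$. Let $R_2\downarrow R$ and use the continuity of
$\omega(\cdot,\kappa)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

\begin{proof}
Write $\delta_n$ for any nonrandom sequence of the form
$n^{-\omega(R^2,\kappa)/2+o(1)}$.

\medskip\noindent\emph{Step 1: a fixed instrument.}
Condition on $g$, and let $V$ be $X$ or $Y-\gamma_0X$. Put
$\hat u:=\E_1[g(Z)Z]$ and $\hat v:=\E_2[ZV]$, with means $u$ and $v$. By
Assumptions \ref{as:Z}(b) and \ref{as:mom},
\[
\|u\|\le C\|g\|_4,\quad\|v\|\le C,\quad
\|\Var\hat u\|\le C\|g\|_4^2/n_0,\quad\|\Var\hat v\|\le C/n_0 .
\]
Since $d/n_0=O(\log n)$, it follows that $\E\|\hat u\|^2=\tO(\|g\|_4^2)$ and
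$\E\|\hat v\|^2=\tO(1)$. Now decompose
\[
\hat u'\hat\Omega\hat v-u'\Sigma^{-1}v=\hat u'(\hat\Omega-\Sigma^{-1})\hat v
+(\hat u-u)'\Sigma^{-1}\hat v+u'\Sigma^{-1}(\hat v-v).
\]
The three estimates $\hat u$, $\hat v$ and $\hat\Omega$ are independent. Theorem
\ref{thm:inv}, applied conditionally on $(\hat u,\hat v)$, bounds the first term.
The other two terms, and the error of $\E_1[g(Z)V]$, have $L^2$ norms
$\tO(\|g\|_4n^{-1/2})$. Therefore
\begin{equation}\label{eq:Dhat}
\E\big[|\hat D_g(V)-D_g(V)|\ \big|\ g\big]\le\|g\|_4\,\delta_n .
\end{equation}

\medskip\noindent\emph{Step 2: the constructed instruments.}
In \eqref{eq:grad}, the conditional mean of $\lambda^{(j)}$ given
$\lambda^{(j-1)}$ is $(I-\Sigma)\lambda^{(j-1)}+\Sigma\lambda_0$. Its conditional
covariance matrix has norm at most $C(1+\|\lambda^{(j-1)}\|^2)/n_0$. Induction
over the $J$ steps gives
\[
\bar\lambda:=\E\hat\lambda_l=\lambda_0-(I-\Sigma)^J\lambda_0,\qquad
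\E\|\hat\lambda_l\|^2=\tO(1),\qquad\|\Var\hat\lambda_l\|=\tO(n^{-1}).
\]
By H\"older's inequality, $\|g_k\|_4\le C\prod_{l\le k}\|\hat\lambda_l\|$, where the
norm on the left is conditional on the $\hat\lambda_l$. Its expectation is thus
$\tO(1)$.

Take $k$ from Condition \ref{co:reset}. The multilinear form
$\mathcal M(u_1,\dots,u_k):=\E[(X-L)\prod_lZ'u_l]$ has norm bounded in terms of
$B$. Also $\|\lambda_0\|\le\sqrt\kappa B$ and
$\|\bar\lambda-\lambda_0\|\le b^J\|\lambda_0\|$. So we can choose $J$, depending only
on $\kappa$ and $B$, such that $D_*:=\mathcal M(\bar\lambda,\dots,\bar\lambda)$
satisfies $|D_*|\ge1/(2B)$. Furthermore,
\[
D_{g_k}(X)-D_*=\sum_{l=1}^k\mathcal M(\hat\lambda_1,\dots,\hat\lambda_{l-1},
\hat\lambda_l-\bar\lambda,\bar\lambda,\dots,\bar\lambda).
\]
Conditioning the $l$th term on $\hat\lambda_1,\dots,\hat\lambda_{l-1}$ shows that
its $L^2$ norm is $\tO(n^{-1/2})$. Put $g_*:=g_k$. Under Condition \ref{co:g}, put
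instead $g_*:=g$ and $D_*:=D_g(X)$.

\medskip\noindent\emph{Step 3: the ratio.}
Let $\xi:=\max_g|\hat D_g(Y-\gamma_0X)|+|\hat D_{g_*}(X)-D_*|$, with the maximum
over the candidates. Since $D_g(Y-\gamma_0X)=0$ for every $g$, \eqref{eq:Dhat} and
Step 2 give $\E\xi\le\delta_n$. If $\xi\le|D_*|/2$, then
$|\hat D_{\hat g}(X)|\ge|D_*|/2$, and so $|\hat\gamma-\gamma_0|\le2\xi/|D_*|$.
Otherwise $2\xi/|D_*|>1$. In both cases
$\min\{1,|\hat\gamma-\gamma_0|\}\le4B\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use two known facts about a matrix $\mathbf G$ with independent standard
normal entries.
\begin{itemize}
\item[(G1)] Let $\mathbf G$ be $n\times p$ with $p/n\to c>1$. In probability, the
extreme eigenvalues of $\mathbf G\mathbf G'/n$ converge to $(\sqrt c\pm1)^2$, and
for $a>0$ the quantity $n^{-1}\tr(\mathbf G\mathbf G'/n+aI)^{-1}$ converges to the
positive root $m$ of $a=1/m-c/(1+m)$ (Bai and Silverstein, 2010, Chapters 3
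and 5).
\item[(G2)] If $\mathbf G$ is $p\times r$ and $\Gamma$ is positive semidefinite,
then $\E\|\Gamma^{1/2}\mathbf G\|\le\sqrt{\tr\Gamma}+\sqrt{r\|\Gamma\|}$ (Halko,
Martinsson and Tropp, 2011, Proposition 10.1).
\end{itemize}

\begin{proof}
Part (a) follows from Theorem \ref{thm:gamma} by letting
$R\downarrow\max\{1,\sqrt c\}$.

For part (b), suppose first that $c>1$. Fix $1<\kappa_1<\kappa_2<\kappa$ and
$0<\delta<(\sqrt c-1)^2$. Set
\[
a:=a(c,\kappa_1),\qquad s_\pm:=(\sqrt c\pm1)^2\pm\delta,\qquad
\omega_1:=\omega^*(a,s_-,s_+).
\]
By \eqref{eq:same}, $\omega_1\to\omega(c,\kappa)$ as $\kappa_1\to\kappa$ and
$\delta\to0$. It is therefore enough to prove that
$\cR_n(\cP_0)\ge n^{-\omega_1/2}/C$ for large $n$, with a threshold $B_0$ that
depends only on $\kappa$.

\medskip\noindent\emph{Step 1: a rational function.}
Take $F$ from Lemma \ref{lem:FG}(b). The function $\{F(s)-F(0)\}/s$ is holomorphic
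off $(-\infty,-a]$ and is $O(1/|s|)$ at infinity. Apply Cauchy's formula along
the cut, and write the points of the cut as $-1/y$. This gives
\[
F(s)=F(0)+\int_0^{1/a}\frac s{1+sy}\,\varphi(y)\,dy,\qquad
\varphi(y):=\frac1\pi\im F(-1/y+\mathrm i0),
\]
with $|\varphi|\le1$. Divide $(0,1/a]$ into $r:=\lceil\sqrt n\rceil$ equal cells.
Let $1/\alpha_l$ be the right endpoint of cell $l$, and let $\mu_l/\alpha_l$ be the
integral of $\varphi$ over that cell. Then $\alpha_l\ge a$ and
$\sum_l|\mu_l|/\alpha_l\le1/a$. Define
\[
F_r(s):=F(0)+\sum_{l=1}^r\mu_l\frac s{\alpha_l+s}.
\]
For $s\ge0$, the map $y\mapsto s/(1+sy)$ is $s^2$-Lipschitz on $[0,\infty)$, so
$|F_r(s)-F(s)|\le s^2/(a^2r)$. Hence
\begin{equation}\label{eq:small}
\max_{s_-\le s\le s_+}|F_r(s)|\le Cn^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: a prior on the covariance matrix.}
Let $p:=d-2$. Draw $H=(h_1,\dots,h_r)\in\R^{p\times r}$ from the density
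proportional to
\[
\det(I+HH')^{-n/2}\exp\Big(-\frac n2\sum_l\alpha_l\|h_l\|^2\Big).
\]
Given $H$, draw $W_1,\dots,W_n$ independently from $\mathcal N(0,(I+HH')^{-1})$.
Stack them as the rows of $\bW$, and let $S:=\bW\bW'/n$. The determinant in the
prior cancels the one in the likelihood. The joint density of $(H,\bW)$ is
therefore proportional to
\[
\exp\Big(-\frac12\|\bW\|_F^2-\frac12\sum_lh_l'(n\alpha_lI+\bW'\bW)h_l\Big).
\]
Consequently, given $\bW$, the columns of $H$ are independent, with
\begin{equation}\label{eq:post}
h_l\mid\bW\sim\mathcal N\big(0,(n\alpha_lI+\bW'\bW)^{-1}\big).
\end{equation}

We next locate the spectra of $S$ and $HH'$. Write
$\bW=\mathbf G(I+HH')^{-1/2}$, where $\mathbf G$ is standard normal and independent
of $H$. Let $\Pi$ be the projection onto the orthogonal complement of the columns
of $H$. Then
$\mathbf G\Pi\mathbf G'\preceq nS\preceq\mathbf G\mathbf G'$, and the two bounds are
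Wishart matrices with $p-r$ and $p$ degrees of freedom. As $r=o(n)$, (G1) shows
that the spectrum of $S$ lies in $[s_-,s_+]$ with probability tending to one. It
also shows that $n^{-1}\tr(S+aI)^{-1}\to b_1/(c-b_1)$ in probability, where
$b_1:=1-1/\kappa_1$. So $\Gamma:=(naI+\bW'\bW)^{-1}$ satisfies
\[
\tr\Gamma=\frac{p-n}{na}+\frac1n\tr(S+aI)^{-1}\ \longrightarrow\
\frac{c-1}a+\frac{b_1}{c-b_1}=\kappa_1-1
\]
in probability, while $\|\Gamma\|\le1/(na)$.

Each covariance matrix in \eqref{eq:post} is dominated by $\Gamma$. Add independent
centered normal vectors to the columns to raise their covariance matrices to
$\Gamma$. Jensen's inequality and (G2) then give
$\E[\|H\|\mid\bW]\le\sqrt{\tr\Gamma}+\sqrt{r/(na)}$. By the Gaussian Poincar\'e
inequality, $\Var(\|H\|\mid\bW)\le1/(na)$. Hence $\|H\|^2\le\kappa_2-1$ with
probability tending to one.

Define
\[
x:=\sum_l\sqrt{|\mu_l|}\,h_l,\qquad
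y:=\sum_l\operatorname{sgn}(\mu_l)\sqrt{|\mu_l|}\,h_l .
\]
By \eqref{eq:post}, both $\E\|x\|^2$ and $\E\|y\|^2$ are at most
$\sum_l|\mu_l|p/(n\alpha_l)\le p/(na)$. There is thus a constant $C_0$ such that
the event
\[
\mathcal E:=\{\|H\|^2\le\kappa_2-1,\ \|x\|\le C_0,\ \|y\|\le C_0\},
\]
which depends only on $H$, has probability at least $0.95$ for large $n$.

\medskip\noindent\emph{Step 3: two mixtures that are hard to distinguish.}
Let $\tau\in(0,1)$ be a small constant. In this step and the next, $C$ does not
depend on $\tau$. Let $(e_{i1},e_{i2})$ be independent bivariate normal pairs,
independent of $(H,\bW)$, with zero means, unit variances and correlation
$\tau^2F(0)$. Under the hypothesis labeled $\pm$, set
\[
U_i:=\tau W_i'x+e_{i1},\qquad Y_i:=\pm(\tau W_i'y+e_{i2}).
\]
Given $H$, the triples $(W_i,U_i,Y_i)$ are independent and identically
distributed. Let $\mathbb P_\pm$ be the law of the sample after $H$ is integrated
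out. The law of $\bW$ is the same under both hypotheses.

By \eqref{eq:post}, given $\bW$, the vectors $\bW h_l$ are independent and normal
with covariance matrices $S(\alpha_lI+S)^{-1}$. So, given $\bW$, the $n$-vectors
$\mathbf U$ and $\mathbf Y$ are jointly normal and centered, with
\[
\Var\mathbf U=\Var\mathbf Y=I+\tau^2\sum_l|\mu_l|S(\alpha_lI+S)^{-1},\qquad
\Cov(\mathbf U,\mathbf Y)=\pm\tau^2F_r(S).
\]
In an eigenbasis of $S$, with eigenvalues $s_i$, they form $n$ independent normal
pairs. The two hypotheses differ only in the signs of the correlations
$\pm\varrho_i$, and $|\varrho_i|\le\tau^2|F_r(s_i)|$. The conditional
Kullback--Leibler divergence is $\sum_i2\varrho_i^2/(1-\varrho_i^2)$. By
\eqref{eq:small}, it is at most $C\tau^4$ when the spectrum of $S$ lies in
$[s_-,s_+]$. For small $\tau$ and large $n$, Pinsker's inequality therefore bounds
the total variation distance:
\begin{equation}\label{eq:tv}
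\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.3 .
\end{equation}

\medskip\noindent\emph{Step 4: embedding in the IV model.}
Let $\chi$ be the inverse of $t\mapsto t+\Lambda(t)-1/2$. It is odd, and its
derivative lies in $[4/5,1]$. Put $\sigma_0:=\{(1+1/\kappa)/2\}^{1/2}$. Choose
$\sigma_1\in[\sigma_0,5\sigma_0/4]$ so that $T_i^\circ:=\chi(\sigma_1e_{i1})$ has
variance $\sigma_0^2$, and fix $\sigma>0$ with $\kappa_2/\kappa<\sigma^2<1$. Define
\[
T_i:=\chi(\sigma_1U_i),\qquad Z_i:=(\sigma_0,\ T_i,\ \sigma W_i')'.
\]
Given all the other variables, draw the $X_i$ independently from the Bernoulli
distributions with means $\Lambda(T_i)$. This passage from $(W_i,U_i,Y_i)$ to
$(Y_i,X_i,Z_i)$ involves neither $H$ nor the sign, so \eqref{eq:tv} also holds for
the observed data.

Fix $H\in\mathcal E$. We check that the law of $(Y,X,Z)$ belongs to $\cP_0$. By
construction $\pi_0(z)=\Lambda(z_2)$. Moreover,
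\[
\E[Y\mid Z]=\pm\big\{\tau W'y+\tau^2F(0)(U-\tau W'x)\big\},\qquad
\sigma_1U=T+\E[X\mid Z]-\tfrac12 .
\]
Hence Assumption \ref{as:exo} holds with
\begin{equation}\label{eq:gam}
\gamma_0=\beta_{0,2}=\pm\gamma_n,\qquad\gamma_n:=\tau^2F(0)/\sigma_1 .
\end{equation}

Let $Z^\circ$ be $Z$ with $T^\circ$ in place of $T$. Its second-moment matrix is
block diagonal, with blocks $\sigma_0^2$, $\sigma_0^2$ and
$\sigma^2(I+HH')^{-1}$. Its eigenvalues thus lie in a fixed compact subinterval of
$(1/\kappa,1)$. Since $\|T-T^\circ\|_2\le C\tau$, the matrix $\Sigma$ is within
$C\tau$ of it in operator norm. So Assumption \ref{as:Z}(a) holds for small $\tau$.

If also $\tau C_0\le1$, then $Z$ is a $3$-Lipschitz function of a standard normal
vector, and $\|\E Z\|\le1$. Gaussian concentration gives Assumption \ref{as:Z}(b)
with an absolute constant. The Poincar\'e inequality gives
$\Var(Z'AZ)\le9\,\E\|(A+A')Z\|^2\le36\|A\|_F^2$, which is Assumption
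\ref{as:Z}(c). The outcome $Y$ is centered and normal with variance at most two,
and $|\gamma_0|\le2$. So Assumption \ref{as:mom} holds with an absolute constant.

The linear projection of $\Lambda(T^\circ)$ on $Z^\circ$ is
$L^\circ=1/2+\theta T^\circ$, where $\theta>0$ because $\Lambda$ is increasing. As
$T^\circ$ is unbounded, $\E[\dist(L^\circ,[0,1])]$ is a positive number, and it
depends only on $\kappa$. The vectors $\E[ZX]$ and $\E[Z^\circ\Lambda(T^\circ)]$
differ by at most $C\tau$ in norm, and so do the two second-moment matrices.
Therefore $\|L-L^\circ\|_2\le C\tau$. For small $\tau$, Condition \ref{co:out} thus
holds with a constant that depends only on $\kappa$. The same is true of Condition
\ref{co:reset}, by Lemma \ref{lem:out}. It is also true of Condition \ref{co:g}
with $g=g_0$, because
\[
D_{g_0}(X)=\E[(\Lambda(T)-L)^2]\ge\big(\E[\dist(L,[0,1])]\big)^2 .
\]
Let $B_0(\kappa)$ be the largest of these constants. For $B\ge B_0(\kappa)$, the
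law of $(Y,X,Z)$ belongs to $\cP_0$.

\medskip\noindent\emph{Step 5: conclusion.}
Fix $\tau$ small enough for Steps 3 and 4. By \eqref{eq:tv}, every estimator
satisfies $\mathbb P_+(\hat\gamma\le0)+\mathbb P_-(\hat\gamma>0)\ge0.7$. The
complement of $\mathcal E$ contributes at most $0.1$ to this sum. So, for some sign
and some $H\in\mathcal E$, the estimator has error at least $\gamma_n$ with
probability at least $0.3$. By Lemma \ref{lem:FG}(b),
\[
\cR_n(\cP_0)\ge0.3\min\{1,\gamma_n\}\ge n^{-\omega_1/2}/C .
\]

If $c\le1$, repeat Steps 3--5 with any $\kappa_2\in(1,\kappa)$, with $H=0$ and
$x=y=0$, and with $F(0)$ and $F_r$ replaced by the constant $n^{-1/2}$. No
restriction on the spectrum of $S$ is then needed, and we obtain
$\cR_n(\cP_0)\ge n^{-1/2}/C$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:beta} and \ref{cor:ols}}

\begin{proof}
Let $\hat A(V):=u'\hat\Omega\,\E_2[ZV]$. Step 1 of the proof of Theorem
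\ref{thm:gamma}, with $\hat u$ replaced by the fixed vector $u$, gives
\[
\E|\hat A(Y-\gamma_0X)-u'\beta_0|\le\delta_n,\qquad
\E|\hat A(X)-u'\lambda_0|\le\delta_n .
\]
The error of the estimator in Corollary \ref{cor:beta} is
$\{\hat A(Y-\gamma_0X)-u'\beta_0\}-(\hat\gamma-\gamma_0)\hat A(X)$. Separating the
cases $|\hat A(X)-u'\lambda_0|\ge1$ and $|\hat A(X)-u'\lambda_0|<1$ shows that
\[
\min\{1,|(\hat\gamma-\gamma_0)\hat A(X)|\}\le
(1+\|\lambda_0\|)\min\{1,|\hat\gamma-\gamma_0|\}+|\hat A(X)-u'\lambda_0| .
\]
The upper bound follows from Theorem \ref{thm:gamma}. The lower bound follows
from the proof of Theorem \ref{thm:main}(b), since $\beta_{0,2}=\pm\gamma_n$ in
\eqref{eq:gam}.

For Corollary \ref{cor:ols}, the estimator $\hat A(Y)$, with $u$ the second
coordinate vector, gives the upper bound as $R\downarrow\max\{1,\sqrt c\}$. For
the lower bound, use $Z_i:=(\sigma_0,\sigma_0U_i,\sigma W_i')'$ and $X_i\equiv0$ in
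Step 4 of the proof of Theorem \ref{thm:main}. Given $H$, the data are then
jointly normal. Assumptions \ref{as:exo}--\ref{as:mom} hold by the same
verification, and $\beta_{0,2}=\pm\tau^2F(0)/\sigma_0$. Step 5 applies without
change.
\end{proof}

\end{document}
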